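# Tight Lower Bounds for Batched Linear Bandits with Dependent Arm Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider batched linear bandits whose arm sets are identically distributed but not independent. For fixed or i.i.d. arm sets, $O(\log\log T)$ batches are known to give the minimax regret. We determine how far this guarantee extends. Suppose that dependence inflates the variance of sums by at most a factor $\tau$. We prove a regret lower bound for every $\tau$ and every number of batches $B$, and match it up to factors polynomial in $d$, $B$ and $\log T$. Regret $\widetilde O(\sqrt T)$ takes $\Theta(\log\log T)$ batches when $\tau\le T^{1/2-\epsilon}$, takes $\Theta(\log T/\log\log T)$ batches when $\tau=\sqrt T$, and takes polynomially many when $\tau\ge T^{1/2+\epsilon}$. Pairwise independence already gives expected regret $\widetilde O(\sqrt{dT\log K}\wedge d\sqrt T)$ with $O(\log\log T)$ batches. For $\widetilde O(\sqrt T)$ regret with that many batches and probability $1-1/T$, six-wise independence is sufficient and five-wise independence is not.

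## 1 Introduction

In a linear bandit, a learner repeatedly picks one of $K$ feature vectors in $\mathbb R^d$ and receives a noisy linear reward. When rewards can be processed only a few times, the $T$ rounds are divided into batches. The basic question is how many batches are needed to compete with a fully sequential learner.

For a fixed arm set, the algorithm BLAE of Yu and Oh (2025) attains regret $\widetilde O(\sqrt{dT\log K}\wedge d\sqrt T)$ with $O(\log\log T)$ batches. Its analysis gives this bound both in expectation and with probability $1-1/T$. The rate leaves little room for improvement, but the class of arm sets could be much larger.

In their Section 6, Yu and Oh object that earlier contextual algorithms assume independent contexts, and describe a fixed arm set as identically distributed but dependent. A constant sequence is in fact independent, so the objection does not apply to that case. It does identify a gap. Users arrive in sessions and catalogues change slowly, so arm sets can share one distribution and still be strongly dependent. This leads to our question:

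> *How much independence do $O(\log\log T)$ batches require, and what is the regret when there is less?*

**Our Contributions.**

- **Lower Bounds.** If dependence inflates variances by at most $\tau$, the worst-case expected regret with $B$ batches is at least
$$
\mathsf R_B(T,\tau):=\max_{1\le j\le B}\Big(T^{2^{B-j}}\,\tau^{\,j-1}\Big)^{1/(2^{B-j+1}+j-2)},
$$
up to a factor polynomial in $B$. Under $k$-wise independence, the same function with $\tau=\delta^{-1/\lfloor k/2\rfloor}\wedge T$ bounds the regret at confidence $1-\delta$ (Theorem 1). Both bounds allow adaptive batch sizes.

- **A Matching Algorithm.** The algorithm BLAP attains both bounds up to factors polynomial in $d$, $k$, $B$ and logarithms, using a fixed policy in each batch (Theorem 2).

- **The Full Rate under Pairwise Independence.** A second mode of BLAP attains the rate of BLAE, up to logarithms, for all pairwise independent arm sets. It needs no condition relating $T$ to $K$ or $d$ (Theorem 3).

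**Table 1.** Minimax regret with $B\ge2$ batches, up to factors polynomial in $B$ and $\log T$, for fixed $d\ge2$, $k$ and $\gamma$.

| Arm sets | Regret | Batches for $\widetilde O(\sqrt T)$ |
|---|---|---|
| *Earlier work* | | |
| Fixed or i.i.d. | $T^{1/2+1/(2^{B+1}-2)}$ | $\Theta(\log\log T)$ |
| Adversarial | $T$ | $T^{\Omega(1)}$ |
| *This work, in expectation, $\tau=T^\gamma$* | | |
| $\gamma\le1/4$ (includes pairwise independent) | $T^{1/2+1/(2^{B+1}-2)}$ | $\Theta(\log\log T)$ |
| $1/4<\gamma<1/2$ | $T^{1/2+\Theta(2^{-B})}$ | $\Theta(\log\log T)$ |
| $\gamma=1/2$ | $T^{1/2+1/(2B)}$ | $\Theta(\log T/\log\log T)$ |
| $1/2<\gamma\le1$ | $T^{\gamma+(1-\gamma)/B}$ | $T^{\Omega(1)}$ |
| *This work, with probability $1-1/T$, $k$-wise independent* | | |
| $k\ge8$ | $T^{1/2+1/(2^{B+1}-2)}$ | $\Theta(\log\log T)$ |
| $k=6,7$ | $T^{1/2+1/(3\cdot2^{B-1})}$ | $\Theta(\log\log T)$ |
| $k=4,5$ | $T^{1/2+1/(2B)}$ | $\Theta(\log T/\log\log T)$ |
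| $k\le3$ | $T$ | $T^{\Omega(1)}$ |

## 2 Related Work

The exponent in the first row of Table 1 comes from batched multi-armed bandits (Perchet et al., 2016; Gao et al., 2019). For linear bandits, $O(\log\log T)$ batches suffice with a fixed arm set (Ren et al., 2024; Yu and Oh, 2025) and with stochastic contexts (Ruan et al., 2021; Hanna et al., 2023; Zhang et al., 2025; Yu and Oh, 2026). The contextual analyses treat new arm sets as fresh samples given the past. Pairwise independence does not permit this, since the past may determine the future completely. For adversarial contexts, Han et al. (2020) show that polynomially many batches are necessary. We know of no earlier batch–regret tradeoff between these extremes. In regression, Ziemann and Tu (2022) show under different assumptions that dependence can be confined to a burn-in term.

Several of our tools are borrowed. The lower bound uses the checkpoint argument of Gao et al. (2019) and the small sample spaces of Alon et al. (1986). Peled et al. (2011) study in detail how likely $k$-wise independent bits are to all take one given value.

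The algorithm combines pessimism (Jin et al., 2021) with the balance between regret and coverage of Agarwal et al. (2014). Its exploration terms are the log-determinant barrier of Foster et al. (2020) and reward-free uncertainty sampling (Zanette et al., 2021; Yu and Oh, 2026). It estimates from one batch at a time, as BLAE does. Lemma 4 builds on outlier removal (Dunagan and Vempala, 2004; Ruan et al., 2021), robust scatter matrices (Maronna, 1976) and Lewis weights (Cohen and Peng, 2015).

## 3 Preliminaries

### 3.1 Notations

We write $\|x\|_W=\sqrt{x^\top Wx}$ and $a\wedge b=\min\{a,b\}$. The identity matrix is $I$, the Frobenius norm is $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. The symbol $\widetilde O$ hides factors polylogarithmic in $d$, $T$ and $1/\delta$. Throughout, $T\ge3$ and $K\ge2$.

### 3.2 Problem Setting: Dependent Arm Sets

An instance consists of a vector $\theta^*$ and the law of a sequence $\mathcal A_1,\dots,\mathcal A_T$, both unknown. Each $\mathcal A_t$ is a nonempty list of at most $K$ vectors in $\mathbb R^d$. The sequence is drawn before play, and its terms are **identically distributed**.

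In round $t$ the learner sees $\mathcal A_t$, picks $x_t\in\mathcal A_t$ and earns $r_t=\langle x_t,\theta^*\rangle+\eta_t$. Let $x_t^*$ be the first optimal arm in $\mathcal A_t$. The regret is the random variable
$$
\mathrm{Reg}=\sum_{t=1}^T\langle x_t^*-x_t,\theta^*\rangle .
$$

**Batches.** The learner selects times $0=t_0\le t_1\le\dots\le t_B=T$. It chooses $t_\ell$ after round $t_{\ell-1}$, using everything seen so far. For $t_{\ell-1}<t\le t_\ell$, the arm $x_t$ may depend on $\mathcal A_1,\dots,\mathcal A_t$, on internal randomness, and on $r_1,\dots,r_{t_{\ell-1}}$.

An algorithm uses *fixed policies* if, within each batch, it samples every $x_t$ from one rule applied to $\mathcal A_t$ alone. Our lower bounds do not require this restriction.

**Dependence.** The arm sets have *variance inflation at most $\tau\in[1,T]$* if
$$
\operatorname{Var}\Big(\sum_{t\in\mathcal I}f(\mathcal A_t)\Big)\le\tau\,|\mathcal I|\operatorname{Var}f(\mathcal A_1)
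$$
for every interval $\mathcal I$ and every bounded measurable $f$. For example:

- Fixed, i.i.d. and pairwise independent arm sets satisfy this with $\tau=1$.
- Independent sessions of at most $s$ rounds satisfy it with $\tau=s$.
- Every identically distributed sequence satisfies it with $\tau=T$.

The arm sets are *$k$-wise independent* if any $k$ of them are independent. We set $\tau_{k,\delta}=\delta^{-1/\lfloor k/2\rfloor}\wedge T$ for $k\ge2$, and $\tau_{1,\delta}=T$.

## 4 Algorithm: BLAP

The *Batched Linear bandit Algorithm with Pessimism* scores each arm by a lower confidence bound plus an exploration term. Its regret then depends only on the uncertainty of the optimal arm. This matters because $x_t^*$ is a fixed function of $\mathcal A_t$, and our assumptions control only fixed functions. The survivors of an elimination rule would depend on earlier arm sets.

**Schedule.** Given $\tau_0\in[1,T]$, let
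$$
R=\mathsf R_B(T,\tau_0),\qquad n_1=R,\qquad n_{\ell+1}=R\Big(\sqrt{n_\ell}\wedge\frac{n_\ell}{\tau_0}\Big).\tag{1}
$$
Batch $\mathcal I_\ell$ consists of the next $N_\ell=\lceil n_\ell\rceil$ rounds, truncated at $T$. By Lemma 1 below, there are at most $B$ batches.

**Constants.** For a confidence level $\delta_0\in(0,1)$, put
$$
\beta=1+\Big(\sqrt{2\log\tfrac{2KT}{\delta_0}}\wedge\sqrt{8\log\tfrac{5^dT}{\delta_0}}\Big),\qquad
\lambda=\Big\lceil8\log\tfrac{dT}{\delta_0}\Big\rceil,\qquad
\Lambda=2d\log(1+T).
$$

**Algorithm 1 (BLAP).** The inputs are $T,B,\tau_0,\delta_0$, an exploration budget $Q>0$, and a mode, F or S. Set $L_1\equiv-1$. In batch $\ell=1,2,\dots$, do the following.

1. *Mode F (fixed policy).* For a distribution $\pi$ on $\mathcal A_t$, let $V(\pi)=I/N_\ell+\mathbb E_{x\sim\pi}xx^\top$. In round $t$, draw $x_t$ from
$$
\pi_t\in\arg\max_\pi\Big\{\mathbb E_{x\sim\pi}L_\ell(x)+\frac{Q}{dN_\ell}\log\det V(\pi)\Big\}.
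$$
2. *Mode S (sequential).* Let $U_t=I+\sum_{s\in\mathcal I_\ell,\,s<t}x_sx_s^\top$. In round $t$, play
$$
x_t\in\arg\max_{x\in\mathcal A_t}\Big\{L_\ell(x)+\frac Q\Lambda\|x\|_{U_t^{-1}}^2\Big\}.
$$
3. *End of the batch, in either mode.* Compute
$$
H_\ell=I+\sum_{t\in\mathcal I_\ell}x_tx_t^\top,\qquad
\hat\theta_\ell=H_\ell^{-1}\sum_{t\in\mathcal I_\ell}x_tr_t,
$$
$$
L_{\ell+1}(x)=\max\big\{-1,\ \langle x,\hat\theta_\ell\rangle-\beta\|x\|_{H_\ell^{-1}}\big\}.
$$

Neither mode reads a reward before its batch ends.

## 5 Regret Analysis

### 5.1 Assumptions

**Assumption 1.** Every arm and $\theta^*$ have Euclidean norm at most one.

**Assumption 2.** The noise variables are independent, centered and 1-subgaussian. They are independent of the arm sets and of the learner's randomness.

### 5.2 Worst-Case Lower Bounds

**Theorem 1 (Lower bounds).** *Let $d\ge2$, and consider any algorithm with $B$ batches. The following hold with two arms per round and standard Gaussian noise.*

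*(a) For every $\tau\in[1,T]$, there is an instance with variance inflation at most $\tau$ on which*
$$
\mathbb E\,\mathrm{Reg}\ge2^{-11}B^{-3}\,\mathsf R_B(T,\tau).
$$
*Its arm sets form a stationary Markov chain with at most two states.*

*(b) For every $k\ge1$ and $0<\delta\le1/(16B)$, there is an instance with $k$-wise independent arm sets on which*
$$
\mathbb P\Big(\mathrm{Reg}\ge2^{-11}B^{-2}\,\mathsf R_B(T,\tau_{k,\delta})\Big)>\delta .
$$

**Discussion of Theorem 1.** After $n$ observed rounds, noise forces regret of order $n^{-1/2}$ per round. Dependence forces a further $\tau/n$, because an arm set of that frequency may not have appeared yet. The second cost dominates until $n=\tau^2$. Batch lengths can therefore grow only geometrically at first, and the index $j$ in $\mathsf R_B$ counts these early batches. At $\tau=\sqrt T$, the geometric phase fills the horizon.

### 5.3 Worst-Case Regret of BLAP

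**Theorem 2 (Matching upper bounds).** *Run mode F with $Q=\beta d^2\sqrt\lambda\,R$.*

*(a) Under variance inflation at most $\tau$, the choices $\tau_0=\tau$ and $\delta_0=1/T$ give*
$$
\mathbb E\,\mathrm{Reg}=\widetilde O\big(d^{5/2}B\,\mathsf R_B(T,\tau)\big).
$$

*(b) Under $k$-wise independence, the choices $\tau_0=\tau_{k,\delta}$ and $\delta_0=\delta/6$ give, with probability at least $1-\delta$,*
$$
\mathrm{Reg}=\widetilde O\big(k^2d^{5/2}B^2\,\mathsf R_B(T,\tau_{k,\delta})\big).
$$

**Theorem 3 (Dependence on $d$ and $K$).** *Assume variance inflation at most $\tau$, and run mode S with $\delta_0=1/T$.*

*(a) The choices $\tau_0=1$ and $Q=\beta\sqrt{\tau\Lambda}\,R$ give*
$$
\mathbb E\,\mathrm{Reg}=O\big(B\beta\sqrt{\tau d\log T}\;\mathsf R_B(T,1)\big).
$$

*(b) The choices $\tau_0=d^2\tau\wedge T$ and $Q=\beta\sqrt\Lambda\,R$ give*
$$
\mathbb E\,\mathrm{Reg}=O\big(B\beta\sqrt{d\log T}\;\mathsf R_B(T,\tau_0)\big).
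$$

**Discussion of Theorems 2 and 3.** Theorems 1 and 2 give the new rows of Table 1, as computed in Appendix G. The rows hold whether or not fixed policies are required.

For $B=\lceil\log_2\log_2T\rceil$ we have $\mathsf R_B(T,1)\le2\sqrt T$. Under pairwise independence, Theorem 3(a) therefore gives
$$
\mathbb E\,\mathrm{Reg}=O\Big(\sqrt{dT\log T}\,\big(\sqrt{\log(KT)}\wedge\sqrt{d+\log T}\big)\log\log T\Big).
$$
This is the bound of BLAE times $\sqrt{\log T}$. By Theorem 3(b), the same bound holds whenever $d^2\tau\le T^{1/2-\epsilon}$ for a fixed $\epsilon>0$. By Theorem 1, the exponent $1/2-\epsilon$ cannot be replaced by $1/2$, even for $d=2$.

### 5.4 Proof Sketch

The proofs use four lemmas, proved in the Appendix. The first connects the schedule to the rate.

**Lemma 1 (Schedule).** *The sequence (1) satisfies $\tau_0\le n_1\le\dots\le n_B=T$, and $R\ge\sqrt T$.*

For the lower bound, we run the learner on a fixed arm set with zero mean rewards and find a batch that is long compared with its past. We then introduce either a small reward gap or an arm set that first appears during that batch. The next lemma supplies the late appearance.

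**Lemma 2 (Quiet starts).** *Let $m,w\ge1$ be integers with $m+w\le T$, and let $n\ge m$. For random bits $b_1,\dots,b_T$, put*
$$
\mathcal Z=\{b_1=\dots=b_m=0\},\qquad S=b_{m+1}+\dots+b_{m+w}.
$$

*(a) If $1\le\tau\le n$, some stationary Markov chain of bits has variance inflation at most $\tau$ and*
$$
\mathbb E[S\,\mathbf 1_{\mathcal Z}]\ge\frac{\tau w}{64n}\Big(1\wedge\frac w\tau\Big).
$$

*(b) Let $h\ge0$ be an integer and let $s\in\{1,2,4,\dots\}$ satisfy $s\le n$. There are $(2h+1)$-wise independent Bernoulli$(s/(4n))$ bits with $\mathbb P(\mathcal Z)\ge s^{-h}/4$, for which $S$ is binomial and independent of $\mathcal Z$.*

For the upper bounds, define the cost of pessimism in each batch by
$$
G_1=4R,\qquad G_{\ell+1}=2\sum_{t\in\mathcal I_{\ell+1}}\big(1\wedge\beta\|x_t^*\|_{H_\ell^{-1}}\big).
$$
This cost controls both the regret of a batch and how well the batch explores its own optimal arms.

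**Lemma 3 (Regret and coverage).** *With probability at least $1-3\delta_0$,*
$$
\mathrm{Reg}\le\sum_\ell(G_\ell+Q)+\sqrt{2T\log(1/\delta_0)},
$$
*and every batch other than the last satisfies*
$$
\text{in mode F:}\quad\sum_{t\in\mathcal I_\ell}\|x_t^*\|_{H_\ell^{-1}}\le d\sqrt{2\lambda N_\ell(1+G_\ell/Q)},
$$
$$
\text{in mode S:}\quad\sum_{t\in\mathcal I_\ell}\|x_t^*\|^2_{H_\ell^{-1}}\le\Lambda(1+G_\ell/Q).
$$

It remains to carry coverage from one batch to the next. Since $H_\ell$ may be correlated with future arm sets, the comparison must hold for all matrices at once.

**Lemma 4 (Transfer of coverage).** *Let $\mathcal I,\mathcal J$ be deterministic intervals with $|\mathcal I|=n\le n'$ and $|\mathcal J|\le n'$. For $\mathcal J'\subseteq\mathcal J$, consider the statements*
$$
\sum_{t\in\mathcal J'}\|x_t^*\|_W\le\frac{4dn'}n\Big(\sqrt{dn}+\sum_{t\in\mathcal I}\|x_t^*\|_W\Big)\quad\text{for all }0\preceq W\preceq I,\tag{T1}
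$$
$$
\sum_{t\in\mathcal J'}\|x_t^*\|_W^2\le\frac{4n'}n\Big(d+\sum_{t\in\mathcal I}\|x_t^*\|_W^2\Big)\quad\text{for all }0\preceq W\preceq I.\tag{T2}
$$
*For either statement, let $\Gamma\in[0,n]$ be $n/n'$ times the least value of $|\mathcal J\setminus\mathcal J'|$ for which it holds.*

*(a) Under variance inflation at most $\tau$, we have $\mathbb P(\Gamma>g)\le16d^2\tau/g$ for all $g>0$.*

*(b) Under $2h$-wise independence with $h\ge1$, we have $\mathbb P(\Gamma>g)\le2(8h^2d^2/g)^h$ for all $g>0$.*

*(c) Under variance inflation at most $\tau$, there is a random $\Xi\ge0$ with $\mathbb E\,\Xi\le\tau d$ such that (T2) holds for $\mathcal J'=\mathcal J$ when $d$ is replaced by $d+\Xi$.*

Together, Lemmas 3 and 4 give a contracting recursion for $G_\ell$.

## 6 Why Does the Standard Schedule Fail under Dependence?

BLAE uses batch lengths close to $T^{1-2^{-\ell}}$. Its second batch is about $T^{1/4}$ times longer than its first, and this ratio multiplies the cost of any arm set that the first batch missed.

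**Proposition 1.** *Let $d\ge2$, $T\ge16$ and $1\le\tau\le\sqrt T$. Suppose an algorithm's first two batches have lengths $\lceil\sqrt T\rceil$ and $\lceil T^{3/4}\rceil$. Then its expected regret is at least $\tau T^{1/4}/128$ on some instance with variance inflation at most $\tau$.*

The standard schedule thus loses the $\sqrt T$ rate once $\tau$ is polynomially larger than $T^{1/4}$, whatever rule selects the arms. Schedule (1) tolerates $\tau=T^{1/2-\epsilon}$ by starting with $O(1/\epsilon)$ geometrically growing batches.

## 7 Conclusion

The $O(\log\log T)$ batch guarantee extends from fixed arm sets to dependent ones until the variance inflation approaches $\sqrt T$, and it fails at that point. The function $\mathsf R_B$ gives the exact regret exponent for every fixed $B$.

Our bounds do not determine the polynomial factors in $B$, or the power of $d$ in the cost of dependence. We also leave open whether fixed policies can attain the rate of Theorem 3. Learners that may interrupt a batch upon seeing a new arm set are outside our model.

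# Appendix

## A Proof of Lemma 1

The terms $j=1$ and $j=B$ in the definition of $\mathsf R_B$ give $R\ge\sqrt T$ and $R\ge\tau_0$. Hence $n_2\ge n_1$. The recursion is monotone, so the whole sequence is nondecreasing.

Starting from $R$, apply the linear branch of (1) $j-1$ times and then the square-root branch $B-j$ times. The result is
$$
n^{(j)}=R^2\big(R^{j-2}\tau_0^{1-j}\big)^{2^{j-B}}.
$$
Both branches are increasing, so $n_B\le n^{(j)}$ for every $j$. The linear branch attains the minimum in (1) exactly when $n_\ell\le\tau_0^2$. Since the sequence is nondecreasing, $n_B=n^{(j)}$ for some $j$.

Finally, $n^{(j)}\ge T$ is equivalent to $R^{2^{B-j+1}+j-2}\ge T^{2^{B-j}}\tau_0^{j-1}$. By the definition of $R$, this holds for all $j$, with equality for at least one. Thus $n_B=T$. ∎

## B Proof of Lemma 2

**Part (a).** Let $\tau'=(\tau+1)/2$ and $p=\tau'/(4n)$. Draw $b_1$ from Bernoulli$(p)$. At each later step, redraw the bit from this law with probability $1/\tau'$, and otherwise keep it.

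For any $f$, the covariance at lag $i$ is $(1-1/\tau')^i\operatorname{Var}f(b_1)$. The variance inflation is therefore at most $2\tau'-1=\tau$.

A union bound gives $\mathbb P(\mathcal Z^c)\le p+mp/\tau'\le1/2$. For $1\le i\le w$,
$$
\mathbb E[b_{m+i}\mid\mathcal Z]=p\big(1-(1-1/\tau')^i\big)\ge\frac p2\Big(1\wedge\frac i{\tau'}\Big)\ge\frac{p\,i}{2w}\Big(1\wedge\frac w\tau\Big).
$$
Summing over $i$ and using $p\ge\tau/(8n)$ proves the claim.

**Part (b).** We use the following result of Alon et al. (1986). If $s$ is a power of two and $2h+1\le s-1$, a uniform probability space of size $2s^h$ carries $s-1$ fair bits that are $(2h+1)$-wise independent.

Call these bits $c_1,\dots,c_{s-1}$. After flipping some coordinates, they all vanish with probability at least $s^{-h}/2$. If instead $s-1\le2h$, fully independent bits satisfy the same bound. This is clear for $s\le2$, and follows from $s^h\ge4^h\ge2^{s-1}$ for $s\ge4$. Extend the sequence by independent fair bits $c_s,c_{s+1},\dots$.

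Independently draw $u_1,\dots,u_m$ i.i.d. from Bernoulli$(s/(2n))$. For $t\le m$, put $b_t=0$ if $u_t=0$, and $b_t=c_{u_1+\dots+u_t}$ if $u_t=1$. For $t>m$, use fresh independent Bernoulli$(s/(4n))$ bits.

Given $u$, distinct rounds read distinct coordinates of $c$. Any $2h+1$ of the $b_t$ are therefore independent Bernoulli$(s/(4n))$ variables. By Markov's inequality, $\sum_tu_t\le s-1$ with probability at least $1/2$. If also $c_1=\dots=c_{s-1}=0$, then $\mathcal Z$ occurs. Hence $\mathbb P(\mathcal Z)\ge s^{-h}/4$. ∎

## C Proof of Lemma 3

**Confidence bounds.** Condition on all arm sets, the learner's randomness, and the noise before batch $\ell$. The arms played in batch $\ell$ are then fixed. Put $\zeta=H_\ell^{-1/2}\sum_{t\in\mathcal I_\ell}x_t\eta_t$. For every unit vector $v$, the variable $\langle v,\zeta\rangle$ is 1-subgaussian. Moreover,
$$
|\langle x,\hat\theta_\ell-\theta^*\rangle|\le|\langle H_\ell^{-1/2}x,\zeta\rangle|+\|x\|_{H_\ell^{-1}}.
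$$

If the first term attains the minimum in $\beta$, take a union bound over the at most $KT$ arms offered. Otherwise, take a union bound over the batches and a $1/2$-net of the sphere of size at most $5^d$, using $\|\zeta\|\le2\max_{v\in\text{net}}\langle v,\zeta\rangle$. In both cases, with probability at least $1-\delta_0$,
$$
|\langle x,\hat\theta_\ell-\theta^*\rangle|\le\beta\|x\|_{H_\ell^{-1}}\qquad\text{for all }\ell,\ t\in\mathcal I_{\ell+1},\ x\in\mathcal A_t.
$$

Work on this event. Then $L_\ell(x)\le\langle x,\theta^*\rangle$ for every arm offered in batch $\ell$. Also, the quantities $g_t=\langle x_t^*,\theta^*\rangle-L_\ell(x_t^*)$ satisfy $\sum_{t\in\mathcal I_\ell}g_t\le G_\ell$. Write $\Delta_t=\langle x_t^*-x_t,\theta^*\rangle$.

**Mode S.** Comparing the scores of $x_t$ and $x_t^*$ gives
$$
\Delta_t+\frac Q\Lambda\|x_t^*\|_{U_t^{-1}}^2\le g_t+\frac Q\Lambda\|x_t\|_{U_t^{-1}}^2.
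$$
The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives $\sum_{t\in\mathcal I_\ell}\|x_t\|^2_{U_t^{-1}}\le2\log\det H_\ell\le\Lambda$. The right side therefore sums to at most $G_\ell+Q$. Both terms on the left are nonnegative and $U_t\preceq H_\ell$, so both claims follow.

**Mode F.** Let $\varepsilon=Q/(dN_\ell)$ and $V_t=V(\pi_t)$. At $\pi_t$, the derivative of the objective toward the point mass at $x_t^*$ is nonpositive. Thus
$$
L_\ell(x_t^*)+\varepsilon\|x_t^*\|^2_{V_t^{-1}}\le\mathbb E_{x\sim\pi_t}\big[L_\ell(x)+\varepsilon\|x\|_{V_t^{-1}}^2\big]\le\mathbb E_{x\sim\pi_t}L_\ell(x)+\varepsilon d.
$$
With $\bar\Delta_t=\mathbb E_{x\sim\pi_t}\langle x_t^*-x,\theta^*\rangle\ge0$, summation gives
$$
\sum_{t\in\mathcal I_\ell}\big(\bar\Delta_t+\varepsilon\|x_t^*\|^2_{V_t^{-1}}\big)\le G_\ell+Q.\tag{2}
$$
Since $\Delta_t\in[0,2]$, the Azuma–Hoeffding inequality gives $\sum_t(\Delta_t-\bar\Delta_t)\le\sqrt{2T\log(1/\delta_0)}$ with probability at least $1-\delta_0$. This proves the regret claim.

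For coverage we use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite matrices have operator norm at most $1/\lambda$ and their means sum to $I$, then their sum dominates $I/2$ with probability at least $1-de^{-\lambda/8}$.

Consider a complete batch, and condition on all arm sets and earlier batches. Let $A=\lambda I+\sum_{t\in\mathcal I_\ell}\mathbb E_{x\sim\pi_t}xx^\top$. Apply the bound to the matrices $A^{-1/2}x_tx_t^\top A^{-1/2}$ together with $\lambda$ copies of $A^{-1}$. Except with probability $\delta_0/T$,
$$
2\lambda H_\ell\succeq A\succeq\sum_{t\in\mathcal I_\ell}V_t.
$$

Since $xx^\top\preceq\|x\|^2_{V_t^{-1}}V_t$, we have $\|x_t^*\|^2_{H_\ell^{-1}}\le\|x_t^*\|^2_{V_t^{-1}}\operatorname{tr}(H_\ell^{-1}V_t)$. Cauchy–Schwarz and (2) now give
$$
\Big(\sum_{t\in\mathcal I_\ell}\|x_t^*\|_{H_\ell^{-1}}\Big)^2\le dN_\ell(1+G_\ell/Q)\cdot2\lambda d.
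$$
A union bound over the at most $T$ batches completes the proof. ∎

## D Proof of Lemma 4

Write $y_t=x_t^*$. These vectors are identically distributed, and each is the same function of its arm set.

**Parts (a) and (b).** Both bounds are trivial for $g<8d$. Assume $g\ge8d$, and put $\kappa=2d/g\le1/4$. Define
$$
\phi(\rho)=(\rho/\sqrt n)\wedge\kappa\ \ \text{for (T1)},\qquad \phi(\rho)=\rho^2\wedge\kappa\ \ \text{for (T2)}.
$$

*Step 1: a deterministic reference matrix.* For $M\succ0$ and $\rho=\|y\|_{M^{-1}}$, let $F_M(y)=\phi(\rho)\,yy^\top/\rho^2$, with $F_M(0)=0$.

Suppose $I\preceq M\preceq4nI$. For (T2), we have $F_M(y)\preceq yy^\top\preceq I$. For (T1), the bound $\rho\ge\|y\|/(2\sqrt n)$ gives $F_M(y)\preceq2I$. Hence $M\mapsto I+n\mathbb EF_M(y_1)$ maps this compact convex set to itself. It is continuous by dominated convergence, so Brouwer's theorem gives a deterministic $M$ with
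$$
M=I+n\mathbb EF_M(y_1).
$$

Let $\rho_t=\|y_t\|_{M^{-1}}$ and $X_t=M^{-1/2}F_M(y_t)M^{-1/2}$. Then
$$
\|X_t\|_F=\operatorname{tr}X_t=\phi(\rho_t)\le\kappa,\qquad n\mathbb EX_t=I-M^{-1},\qquad n\mathbb E\|X_t\|_F^2\le\kappa d.
$$

*Step 2: concentration.* Put
$$
Z=\sum_{t\in\mathcal I}(X_t-\mathbb EX_t),\qquad Z'=\frac n{n'}\sum_{t\in\mathcal J}(X_t-\mathbb EX_t).
$$
Each is a sum of centered matrices $D_t$ with $\|D_t\|_F\le2\kappa$ and $\sum_t\mathbb E\|D_t\|_F^2\le\kappa d$.

In part (a), applying the variance assumption entrywise gives $\mathbb E\|\sum_tD_t\|_F^2\le\tau\kappa d$.

In part (b), expand
$$
\mathbb E\Big\|\sum_tD_t\Big\|_F^{2h}=\sum_{t_1,\dots,t_{2h}}\mathbb E\prod_{i=1}^h\langle D_{t_{2i-1}},D_{t_{2i}}\rangle.
$$
By $2h$-wise independence, a term vanishes if some index occurs exactly once. Group the remaining terms by their pattern of equal indices. There are at most $h^{2h}$ patterns. A pattern with $q\le h$ distinct indices contributes at most $(\kappa d)^q(2\kappa)^{2h-2q}\le(\kappa d)^h$. The moment is therefore at most $(h^2\kappa d)^h$.

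By Markov's inequality, the event $\{\|Z\|_F\le1/2,\ \|Z'\|_F\le1/2\}$ fails with at most the probability claimed in the lemma. It remains to show that $\Gamma\le g$ on this event.

*Step 3: deleting rounds.* On the event,
$$
M\preceq2I+2\sum_{t\in\mathcal I}F_M(y_t),\qquad\sum_{t\in\mathcal J}F_M(y_t)\preceq\frac{2n'}nM.\tag{3}
$$
Multiplying the second inequality by $M^{-1}$ and taking traces gives $\sum_{t\in\mathcal J}\phi(\rho_t)\le2dn'/n$. Let $\mathcal J'$ contain the rounds with $\phi(\rho_t)<\kappa$. At most $2dn'/(n\kappa)=gn'/n$ rounds are deleted.

For (T2), we have $F_M(y_t)=y_ty_t^\top$ on $\mathcal J'$, and $F_M(y_t)\preceq y_ty_t^\top$ always. Taking traces against $W$ in (3) proves (T2).

For (T1), put $\sigma^2=\operatorname{tr}(WM)$ and $C_1=\sum_{t\in\mathcal I}\|y_t\|_W$. Then $\|y_t\|_W\le\sigma\rho_t$. The first inequality in (3) gives
$$
\sigma^2\le2d+2\sum_{t\in\mathcal I,\ y_t\ne0}\frac{\|y_t\|_W^2}{\rho_t\sqrt n}\le2d+\frac{2\sigma C_1}{\sqrt n},
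$$
so $\sigma\le\sqrt{2d}+2C_1/\sqrt n$. On $\mathcal J'$ we have $\rho_t=\sqrt n\,\phi(\rho_t)$. Therefore
$$
\sum_{t\in\mathcal J'}\|y_t\|_W\le\sigma\sqrt n\cdot\frac{2dn'}n\le\frac{4dn'}n\big(\sqrt{dn}+C_1\big).
$$

**Part (c).** Now let $\Sigma=\mathbb Ey_1y_1^\top$ and $M=I+n\Sigma$. Put
$$
Z=\sum_{t\in\mathcal I}(y_ty_t^\top-\Sigma),\qquad Z'=\frac n{n'}\sum_{t\in\mathcal J}(y_ty_t^\top-\Sigma).
$$
Let $\xi=\|M^{-1/2}Z\|_F$ and $\xi'=\|M^{-1/2}Z'\|_F$. By the entrywise variance assumption, both $\mathbb E\xi^2$ and $\mathbb E\xi'^2$ are at most $\tau n\operatorname{tr}(M^{-1}\Sigma)\le\tau d$.

For $0\preceq W\preceq I$, put $\sigma^2=\operatorname{tr}(WM)$ and $C_2=\sum_{t\in\mathcal I}\|y_t\|^2_W$. Since $W^2\preceq W$,
$$
|\operatorname{tr}(WZ)|\le\|WM^{1/2}\|_F\,\xi\le\sigma\xi,
$$
and likewise for $Z'$. Hence $\sigma^2\le d+C_2+\sigma\xi$, which implies $\sigma^2\le2(d+C_2)+\xi^2$. Finally,
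$$
\frac n{n'}\sum_{t\in\mathcal J}\|y_t\|_W^2\le\sigma^2+\sigma\xi'\le2\sigma^2+\xi'^2\le4(d+C_2+\Xi),
$$
where $\Xi=(\xi^2+\xi'^2)/2$. ∎

## E Proofs of Theorem 1 and Proposition 1

We prove both parts of the theorem together. In part (b), set $\tau=\tau_{k,\delta}$ and $h=\lfloor k/2\rfloor$. Let $R$ and $n_\ell$ be given by (1) with $\tau_0=\tau$, and put $n_0=1$. A fixed arm set is admissible in both parts.

Suppose first that $R\le2^{11}B^2$. Use the fixed arm set $\{\pm e_1\}$ and $\theta^*=\pm e_1$. For one sign, the first round has regret 2 with probability at least $1/2$, which proves both claims. Assume from now on that $R>2^{11}B^2$.

**Finding a long batch.** Let $w_\ell=\lfloor n_\ell/B\rfloor\ge n_\ell/(2B)$ and $m_\ell=w_1+\dots+w_\ell$, with $m_0=0$. By Lemma 1, $m_\ell\le n_\ell\le T$.

The *null instance* has the fixed arm set $\{\pm e_1\}$ and $\theta^*=0$. In every run there is a first index $\ell\ge1$ with $t_\ell\ge m_\ell$. Hence, for some fixed $\ell$, the event
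$$
E=\{t_{\ell-1}\le m_{\ell-1},\ t_\ell\ge m_\ell\}
$$
has probability at least $1/B$ under the null instance.

Write $m=m_{\ell-1}$, $w=w_\ell$ and $n=n_{\ell-1}$, and call rounds $m+1,\dots,m+w$ the *window*. The event $E$ is determined by the learner's randomness and the first $m$ rounds. On $E$, no action in the window uses a reward from after round $m$.

**Case 1: $\ell=1$ or $n\ge\tau^2$.** Here $n_\ell=R\sqrt n$. Keep the fixed arm set, and take $\theta^*=\pm\Delta e_1$ with $\Delta=1/(2B\sqrt n)$.

By symmetry of the noise, we may generate the rewards as $\langle x_t,e_1\rangle z_t$, where the $z_t$ are independent $N(\theta_1^*,1)$ variables. Let $P_0$, $P_+$ and $P_-$ be the joint laws of the learner's randomness and $(z_1,\dots,z_m)$ in the three instances. Pinsker's inequality gives $\mathrm{TV}(P_0,P_\pm)\le\Delta\sqrt m/2\le1/(4B)$. Hence
$$
\int_E\min\{dP_+,dP_-\}\ge\frac1B-\frac2{4B}=\frac1{2B}.
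$$

For any actions in the window, the regrets under the two signs sum to $2\Delta w$. For one sign, the regret is therefore at least $\Delta w\ge R/(4B^2)$ with probability at least $1/(4B)$. This proves both claims.

**Case 2: $\ell\ge2$ and $n<\tau^2$.** Here $n\ge\tau$ and $n_\ell=Rn/\tau$. Thus
$$
\frac{\tau w}n\ge\frac R{2B},\qquad\frac w\tau\ge\frac1{2B}.\tag{4}
$$
Take bits from Lemma 2. Offer $\{\pm e_1\}$ when $b_t=0$ and $\{\pm e_2\}$ when $b_t=1$. Let $\theta^*=\pm e_2$.

Couple these two runs and the null run by using the same noise and learner randomness, and use the same bits for both signs. The event $E$, defined from the null run, is independent of the bits.

On $E\cap\mathcal Z$, all three runs agree through round $m$, so they choose the same $t_1,\dots,t_\ell$. During the window, the two signed runs see the same arm sets and have the same reward information. They therefore play the same arms. Whenever $b_t=1$, exactly one of them incurs regret 2. Consequently,
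$$
\mathrm{Reg}_++\mathrm{Reg}_-\ge2S\,\mathbf 1_{E\cap\mathcal Z}.\tag{5}
$$

*Part (a).* Use the chain of Lemma 2(a). By (4) and (5), one sign has expected regret at least
$$
\frac1B\cdot\frac{\tau w}{64n}\Big(1\wedge\frac w\tau\Big)\ge\frac R{256B^3}.
$$

*Part (b).* Let $s$ be the largest power of two not exceeding $\max\{1,\tau/(16B)\}$. Then $\tau/(32B)<s\le n$. Also $s^{-h}\ge16B\delta$. This follows from $\delta\le1/(16B)$ if $s=1$ or $h=0$, and from $s\le\delta^{-1/h}/(16B)$ otherwise.

Use the bits of Lemma 2(b), which are $k$-wise independent because $k\le2h+1$. Then $\mathbb P(\mathcal Z)\ge4B\delta$. By (4), the binomial variable $S$ has mean
$$
\mu=\frac{ws}{4n}\ge\frac R{256B^2}>8.
$$
Chebyshev's inequality gives $\mathbb P(S\ge\mu/2)\ge1-4/\mu>1/2$.

The events $E$, $\mathcal Z$ and $\{S\ge\mu/2\}$ are independent, so their intersection has probability greater than $2\delta$. By (5), for one sign the regret is at least $\mu/2\ge R/(512B^2)$ with probability greater than $\delta$. ∎

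**Proof of Proposition 1.** Use the construction of Case 2 with $m=n=\lceil\sqrt T\rceil$ and $w=\lceil T^{3/4}\rceil$. The window is the second batch, so $E$ holds surely. Inequality (5) and Lemma 2(a) give expected regret at least $\tau w/(64n)\ge\tau T^{1/4}/128$ for one sign. ∎

## F Proofs of Theorems 2 and 3

Work on the event of Lemma 3. For consecutive batches, apply Lemma 4 with $\mathcal I=\mathcal I_\ell$, $\mathcal J=\mathcal I_{\ell+1}$, $n=N_\ell$, $n'=N_{\ell+1}$ and $W=H_\ell^{-1}$. Denote the resulting variables by $\Gamma_\ell$ and $\Xi_\ell$. The schedule gives
$$
n\le n',\qquad n'/\sqrt n\le2R,\qquad n'/n\le2R/\tau_0.
$$
Each deleted round contributes at most 2 to $G_{\ell+1}$. Put $u=1+G_\ell/Q$.

For Theorem 2, statement (T1) and Lemma 3 give
$$
G_{\ell+1}\le16\beta dR\big(\sqrt d+d\sqrt{2\lambda u}\big)+4R\,\Gamma_\ell/\tau_0.
$$
For Theorem 3(b), statement (T2), Lemma 3, Cauchy–Schwarz and $d\le\Lambda$ give
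$$
G_{\ell+1}\le8\beta R\sqrt{2\Lambda u}+4R\,\Gamma_\ell/\tau_0.
$$
For Theorem 3(a), Lemma 4(c) similarly gives
$$
G_{\ell+1}\le8\beta R\sqrt{2\Lambda u}+8\beta R\sqrt{\Xi_\ell}.
$$

In each case, call the last term $Y_\ell$. By the choice of $Q$, the first term is at most
$$
40Q\sqrt u=40\sqrt{Q(Q+G_\ell)}\le\tfrac12G_\ell+801Q.
$$
Summing over the batches yields $\sum_\ell G_\ell\le2G_1+1602BQ+2\sum_\ell Y_\ell$.

Every choice of $Q$ satisfies $Q\ge\beta R\ge\max\{R,\sqrt{2T\log(1/\delta_0)}\}$. Thus, with probability at least $1-3\delta_0$,
$$
\mathrm{Reg}\le CBQ+2\sum_\ell Y_\ell\tag{6}
$$
for a universal constant $C$.

**Expected regret.** With $\delta_0=1/T$, the failure event contributes at most 6. Integrating Lemma 4(a) over $0\le g\le T$ gives
$$
\mathbb E\,\Gamma_\ell\le T\wedge16d^2\tau(1+\log T).
$$
Hence $\mathbb EY_\ell=O(d^2R\log T)$ in Theorem 2(a), and $\mathbb EY_\ell=O(R\log T)$ in Theorem 3(b). In Theorem 3(a), Jensen's inequality gives $\mathbb EY_\ell\le8\beta R\sqrt{\tau d}$.

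Each of these bounds is $O(Q)$, because $\beta^2$, $\lambda$ and $\Lambda/d$ are all at least $\log T$. Therefore $\mathbb E\,\mathrm{Reg}=O(BQ)$. This proves Theorem 3. Since $\beta=\widetilde O(\sqrt d)$, it also proves Theorem 2(a).

**Regret at confidence $1-\delta$.** If $\tau_0=T$, then $R\ge T$ and Theorem 2(b) is trivial. Otherwise $h=\lfloor k/2\rfloor\ge1$ and $\tau_0^h=1/\delta$. Lemma 4(b) gives
$$
\mathbb P\big(\Gamma_\ell>32h^2d^2B\tau_0\big)\le2(4B\tau_0)^{-h}\le\frac\delta{2B}.
$$
Take a union bound over the batches and use (6) with $3\delta_0=\delta/2$. With probability at least $1-\delta$,
$$
\mathrm{Reg}\le CBQ+256h^2d^2B^2R.
$$
This proves Theorem 2(b). ∎

## G Derivation of Table 1

For $\tau=T^\gamma$, we have $\mathsf R_B(T,\tau)=T^{1/2+\max_ja_j}$, where
$$
a_j=\frac{1/2-(j-1)(1/2-\gamma)}{2^{B-j+1}+j-2}.
$$

- If $\gamma\le1/4$, then $a_2\le2^{-B-1}<a_1=1/(2^{B+1}-2)$, and $a_j\le0$ for $j\ge3$.
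- If $\gamma=1/3$ and $B\ge2$, then $a_j\le0$ for $j\ge4$. The largest remaining term is $a_2=1/(3\cdot2^{B-1})$.
- If $\gamma<1/2$ is fixed, only indices $j<1+1/(1-2\gamma)$ give positive terms. Hence $\max_ja_j=\Theta(2^{-B})$.
- If $\gamma\ge1/2$, then every $n_\ell$ is at most $\tau^2$. Only the linear branch of (1) is used, so $\mathsf R_B(T,\tau)=T^{\gamma+(1-\gamma)/B}$.

At $\delta=1/T$, the ranges $k\le3$, $k\in\{4,5\}$, $k\in\{6,7\}$ and $k\ge8$ correspond to $\gamma=1$, $\gamma=1/2$, $\gamma=1/3$ and $\gamma\le1/4$.

For the last column, Theorem 1 shows that regret $\widetilde O(\sqrt T)$ requires $\mathsf R_B(T,\tau)\le B^3\sqrt T\,(\log T)^{O(1)}$. This forces $B=\Omega(\log\log T)$ for $\gamma<1/2$, $B=\Omega(\log T/\log\log T)$ for $\gamma=1/2$, and $B=T^{\Omega(1)}$ for $\gamma>1/2$. In the first two cases, Theorem 2 attains regret $\widetilde O(\sqrt T)$ with $B=\lceil\log_2\log_2T\rceil$ and $B=\lceil\log T/\log\log T\rceil$, respectively. ∎
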